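\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}

\title{A short Lyapunov analysis of inertial dynamics combining\\
Tikhonov regularization with Hessian-driven damping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For convex minimization in a Hilbert space, Attouch, Balhag, Chbani and Riahi
studied a family of inertial dynamics with a vanishing Tikhonov term and
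Hessian-driven damping. Their main theorem bounds a Lyapunov function and the
integral of the squared gradients. We give a short proof of this theorem, with
the same function and the same constants, under a weaker hypothesis. The vector
in the kinetic energy is written as a position plus a momentum. The viscous
terms then form a difference of two squares, and only the coefficients of these
two squares have to be checked. For the regularization parameter $t^{-r}$, the
same inequality gives the rates for values and gradients, together with strong
convergence to the minimizer of least norm, for every $0<r<2$ and all positive
damping constants.
\end{abstract}

\noindent\textbf{Keywords:} convex optimization; inertial gradient dynamics;
Hessian-driven damping; Lyapunov analysis; Tikhonov regularization.

\smallskip
\noindent\textbf{Mathematics Subject Classification:} 37N40, 46N10, 65K10, 90C25.

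\section{Introduction}

Let $\cH$ be a real Hilbert space, with scalar product $\ip{\cdot}{\cdot}$ and
norm $\|\cdot\|$. To minimize a convex function $f$ over $\cH$, Attouch, Balhag,
Chbani and Riahi \cite{ABCR} consider the dynamic
\begin{equation}\label{dyn}
\ddot x(t)+\delta\sqrt{\eps(t)}\,\dot x(t)
+\beta\frac{d}{dt}\Big[\nabla\varphi_t(x(t))+(p-1)\eps(t)x(t)\Big]
+\nabla\varphi_t(x(t))=0,
\end{equation}
where $\delta>0$, $\beta>0$, $p\in[0,1]$ and
\[
\varphi_t:=f+\frac{\eps(t)}{2}\|\cdot\|^2 .
\]
They call this system (TRISH) when $p=0$, and (TRISHE) when $p=1$. A solution
trajectory is a $\mathcal C^2$ solution on $[t_0,+\infty[$. Our standing
assumptions are
\[
(\mathcal A)\quad
\begin{cases}
f:\cH\to\R \text{ is convex and } \mathcal C^2;\\
\argmin f\neq\emptyset, \text{ and } x^* \text{ is its point of least norm};\\
\eps:[t_0,+\infty[\,\to\,]0,+\infty[ \text{ is } \mathcal C^1,
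\text{ nonincreasing, and tends to } 0.
\end{cases}
\]
Our purpose is to give a short, self-contained proof of the main theorem of that
paper, \cite[Theorem~3]{ABCR}. It is Theorem~\ref{thm:main} below. All
references to \cite{ABCR} are to the arXiv version of March 2022.

\subsection{The role of the Tikhonov term}

The function $\varphi_t$ is $\eps(t)$-strongly convex. Its minimizer
$x_{\eps(t)}$ describes the viscosity curve, which converges strongly to $x^*$;
see \cite{Att}. The tracking of this curve by the steepest descent was studied
by Attouch and Cominetti \cite{AC}. Attouch and Czarnecki \cite{ACz} obtained
convergence to $x^*$ for the heavy ball system with constant friction. A friction
proportional to $\sqrt{\eps(t)}$ imitates Polyak's tuning for strongly convex
functions \cite{Pol}. For $\beta=0$, this choice was developed by Attouch and
L\'aszl\'o \cite{AL} and in \cite{ABCR0}, where the Lyapunov function is centered
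on the viscosity curve.

Still for $\beta=0$, L\'aszl\'o \cite{Las} let the friction and the
regularization decay as independent powers of $t$. Recently, Li, He and Xiao
\cite{LHX} proved strong convergence at the critical exponents with an energy
centered at $x^*$. Their argument does not give a rate for the distance to the
viscosity curve.

\subsection{The role of the Hessian term}

Hessian-driven damping serves to attenuate oscillations. As observed by Alvarez,
Attouch, Bolte and Redont \cite{AABR}, it disappears in a suitable first-order
formulation, because $\nabla^2f(x)\dot x$ is a time derivative. The momentum
$\dot x+\beta\nabla f(x)$ is a standard ingredient of the corresponding energies
\cite{APR}. Bo\c t, Csetnek and L\'aszl\'o \cite{BCL} combined this damping with
a Tikhonov term and the friction $\alpha/t$.

The Hessian term accounts for much of the length of the proof in \cite{ABCR}.
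There, the energy and its derivative are expanded separately in position,
velocity and gradient. This leads to an inequality with seven terms, six of whose
coefficients need a sign analysis. Karapetyants \cite{Kar} follows the same
scheme, under different conditions on the parameters, in his nonsmooth extension
of the case $p=0$. Attouch, Chbani and Riahi \cite{ACR} obtain a simpler analysis
by time scaling and averaging, but for a different equation, in which the Hessian
damping is implicit.

We take from \cite{ABCR} the Lyapunov function, which is part of the statement,
and the plan of proving a linear differential inequality by strong convexity and
Young's inequality. The simplification comes from the exact identity
\eqref{identity}, which replaces the expansions. It allows a free shift of the
momentum, so that a single computation gives both the main theorem and all the
rates of \cite[Section~3]{ABCR}.

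\subsection{A model result}

For power laws we obtain the following statement.

\begin{theorem}\label{thm:model}
Take $t_0>0$, $\eps(t)=t^{-r}$ with $0<r<2$, and any $\delta>0$, $\beta>0$,
$p\in[0,1]$. Every solution trajectory of \eqref{dyn} converges strongly to $x^*$
and satisfies, as $t\to+\infty$,
\begin{itemize}
\item $f(x(t))-\min_{\cH}f=\cO(t^{-r})$;
\item $\|x(t)-x_{\eps(t)}\|^2=\cO\big(t^{-\frac{2-r}{2}}\big)$;
\item $\|\dot x(t)+\beta\nabla f(x(t))\|
=\cO\big(t^{-\min(\frac{2+r}{4},\,r)}\big)$.
\end{itemize}
Moreover,
\[
\int_{t_0}^{+\infty}t^{\frac{3r-2}{2}}\|\nabla f(x(t))\|^2\,dt<+\infty,
\qquad
\int_{t_0}^{+\infty}t^{r-1}\|\dot x(t)\|^2\,dt<+\infty .
\]
\end{theorem}

This contains the model result \cite[Theorem~2]{ABCR}, which concerns $p=0$ and
$\delta>2$. The argument given there for $p=0$ is restricted to $r\ge1$, and it
relies on a condition that cannot be met; see Remark~\ref{rem:empty}.

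\subsection{Contents}

Section~\ref{sec:lyap} proves the main theorem for a general function
$\eps(\cdot)$. Section~\ref{sec:power} proves Theorem~\ref{thm:model}.
Section~\ref{sec:concl} indicates the limits of the argument.

\section{Convergence estimates via Lyapunov analysis}\label{sec:lyap}

Fix a solution trajectory $x$ of \eqref{dyn} and a number
$\lambda\in\,]0,\delta[$. We usually omit the variable $t$, and we write
\begin{gather*}
q:=1-p,\qquad \nu:=\delta-\lambda,\qquad s:=\sqrt\eps,\qquad
\kappa:=\frac{d}{dt}\Big(\frac1{\sqrt\eps}\Big)=-\frac{\dot\eps}{2s^3}\ge0,\\
z:=x_{\eps(t)},\qquad g:=\nabla\varphi_t(x),\qquad
\Phi:=\varphi_t(x)-\varphi_t(z).
\end{gather*}

\subsection{Idea of the proof}

The Lyapunov function of \cite{ABCR} and its decay coefficient are
\begin{equation}\label{Ep}
E_p:=\Phi+\frac12\big\|\lambda s(x-z)+\dot x+\beta(g-q\eps x)\big\|^2,
\qquad
\mu:=-\frac{\dot\eps}{2\eps}+(\delta-\lambda)\sqrt\eps=(\kappa+\nu)s .
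\end{equation}
Write the vector inside the norm as $v=u+w$, where $u=\lambda s(x-z)$ is the
position part and $w$ is the momentum. We shall see that the viscous part of
$\dot v$ is $-s(\kappa u+\nu w)$. Since $\mu$ is the sum of the two rates
$\kappa s$ and $\nu s$,
\begin{equation}\label{idea}
-2s(\kappa u+\nu w)+\mu(u+w)=(\nu-\kappa)s\,(u-w).
\end{equation}
The scalar product of this vector with $v$ is
$(\nu-\kappa)s(\|u\|^2-\|w\|^2)$, with no cross term. The square $\|w\|^2$ has
the right sign, and strong convexity compensates for $\|u\|^2$.

\subsection{Preparatory results}

The strong convexity of $\varphi_t$ and the equality $\nabla\varphi_t(z)=0$ give
\begin{equation}\label{sc}
\frac\eps2\|x-z\|^2\le\Phi\le\ip{g}{x-z}-\frac\eps2\|x-z\|^2 .
\end{equation}
We also need some classical properties of the viscosity curve (see
\cite{Att,AC}). As $f$ is $\mathcal C^2$, they can be proved without the Moreau
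envelope and without almost everywhere differentiation.

\begin{lemma}\label{lem:z}
\begin{itemize}
\item[i)] $\|z\|\le\|x^*\|$, and $z$ converges strongly to $x^*$ as
$t\to+\infty$.
\item[ii)] $z$ is $\mathcal C^1$, with $\eps\|\dot z\|\le|\dot\eps|\,\|x^*\|$ and
$\frac{d}{dt}\big(\varphi_t(z)\big)=\frac12\dot\eps\|z\|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
i) We have $f(z)+\frac\eps2\|z\|^2\le\min f+\frac\eps2\|x^*\|^2$. Hence
$\|z\|\le\|x^*\|$ and $f(z)\to\min f$. By weak lower semicontinuity, $x^*$ is the
only weak cluster point of $z$. The bound on the norm makes the convergence
strong.

ii) The point $z$ is the unique solution of $\nabla f(z)+\eps z=0$, and the
self-adjoint operator $\nabla^2f(z)+\eps I\ge\eps I$ has an inverse of norm at
most $1/\eps$. By the implicit function theorem, $z$ is $\mathcal C^1$ and
$(\nabla^2f(z)+\eps I)\dot z=-\dot\eps z$, which gives the bound. The last
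formula follows from the chain rule and $\nabla\varphi_t(z)=0$.
\end{proof}

\subsection{The main theorem and its proof}

\begin{definition}
Condition $(\cK)$ holds with the parameters $\lambda\in\,]0,\delta[$, $a>0$,
$c>0$ and $t_1\ge t_0$ if, on $[t_1,+\infty[$,
\begin{gather}
\kappa\le\min\Big(\lambda-\nu,\ \frac12\Big(\nu-\frac\lambda a\Big)\Big),
\tag{K1}\label{K1}\\
2\beta\nu s\le1,\tag{K2}\label{K2}\\
\lambda^2\Big(\nu+\frac1c+2\beta\nu^2s\Big)\le2\lambda-\nu-\kappa .
\tag{K3}\label{K3}
\end{gather}
\end{definition}

The hypotheses of \cite[Theorem~3]{ABCR} are $\delta>2\sqrt q$ and a condition
called $(\cH_p)$. In our notation, $(\cH_p)$ requires \eqref{K1} and
$\beta\delta s\le1$ on $[t_1,+\infty[$, together with
\begin{gather}
\frac\delta2<\lambda<\frac{\delta+\sqrt{\delta^2-4q}}2,\label{Ha}\\
\lambda>\frac12\Big(\delta+\frac1c+\sqrt{\big(\delta+\tfrac1c\big)^2-2}\Big)
\quad\text{whenever}\quad\delta+\frac1c>\sqrt2 .\label{Hb}
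\end{gather}
It also imposes $a>1$, $c>2$, $\lambda<\frac a{a+1}\delta$ and, when $p>\frac12$,
a further lower bound on $c$. We do not need these last restrictions.

\begin{theorem}\label{thm:main}
Let $x$ be a solution trajectory of \eqref{dyn}. Suppose that $(\cK)$ holds and
that $1-p\le\lambda(\delta-\lambda)$. This is the case, with the same
$\lambda,a,c,t_1$, whenever $\delta>2\sqrt{1-p}$ and $(\cH_p)$ holds. Set
\[
\gamma(t):=\exp\Big(\int_{t_1}^t\mu(\tau)\,d\tau\Big),\qquad
G:=(\lambda c+2a)\lambda\frac{\dot\eps^2}{\eps^{3/2}}-\dot\eps
+(1-p)\beta\lambda(\delta-\lambda)\eps^2 .
\]
Then, for all $t\ge t_1$,
\begin{gather}
E_p(t)\le\frac{\|x^*\|^2}{2\gamma(t)}\int_{t_1}^tG(\tau)\gamma(\tau)\,d\tau
+\frac{\gamma(t_1)E_p(t_1)}{\gamma(t)},\label{main1}\\
\int_{t_1}^t\|\nabla\varphi_\tau(x(\tau))\|^2\,d\tau
\le\frac{2\delta}{\beta(\delta-\lambda)}E_p(t_1)
+\frac{\delta\|x^*\|^2}{\beta(\delta-\lambda)}\int_{t_1}^tG(\tau)\,d\tau .
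\label{main2}
\end{gather}
\end{theorem}

The computation does not depend on the form of the term $q\eps x$ in \eqref{Ep}.
We therefore replace it by an arbitrary $\mathcal C^1$ curve
$e:[t_0,+\infty[\,\to\cH$, and set
\begin{gather*}
A:=g-e,\qquad u:=\lambda s(x-z),\qquad w:=\dot x+\beta A,\qquad v:=u+w,\\
E:=\Phi+\frac12\|v\|^2,\qquad
\xi:=\beta\frac{d}{dt}(q\eps x-e)-\lambda s\dot z .
\end{gather*}

\begin{proposition}\label{prop}
Under $(\cK)$, we have on $[t_1,+\infty[$
\begin{equation}\label{key}
2(\dot E+\mu E)+\frac\beta2\|g\|^2
\le-\dot\eps\|x^*\|^2+\frac{\lambda c+2a}{\lambda s}\|\xi\|^2
+\beta\ip{e}{e-2\lambda\nu\eps(x-z)} .
\end{equation}
\end{proposition}

\begin{proof}
From $\dot s=-\kappa s^2$ and \eqref{dyn}, we get
\[
\dot u=-\kappa su+\lambda s(\dot x-\dot z),\qquad
\dot w=-\delta s\dot x-g+\beta\frac{d}{dt}(q\eps x-e).
\]
Using $\dot x=w-\beta A=v-u-\beta A$ and Lemma~\ref{lem:z}, we obtain
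\[
\dot v=-s(\kappa u+\nu w)+\beta\nu sA-g+\xi,\qquad
2\dot\Phi=2\ip{g}{v-u-\beta A}+\dot\eps\big(\|x\|^2-\|z\|^2\big).
\]
Insert these formulas in
$2(\dot E+\mu E)=2\dot\Phi+2\mu\Phi+\ip{2\dot v+\mu v}{v}$. The terms
$\ip{g}{v}$ cancel, and \eqref{idea} gives the identity
\begin{equation}\label{identity}
\begin{split}
2(\dot E+\mu E)={}&(\nu-\kappa)s\big(\|u\|^2-\|w\|^2\big)
+\dot\eps\big(\|x\|^2-\|z\|^2\big)\\
&+2\big(\mu\Phi-\ip{g}{u}\big)+2\ip{\xi}{v}+2\beta\ip{A}{\nu sv-g}.
\end{split}
\end{equation}
The term containing $\dot\eps$ is at most $-\dot\eps\|x^*\|^2$. Since
$\kappa+\nu\le\lambda$, the two inequalities in \eqref{sc} give
\[
2\big(\mu\Phi-\ip{g}{u}\big)
\le2(\kappa+\nu-\lambda)s\Phi-\lambda s\eps\|x-z\|^2
\le-\frac{2\lambda-\nu-\kappa}{\lambda^2}\,s\|u\|^2 .
\]
For the last two terms of \eqref{identity}, we use $v=u+w$, Young's inequality,
and the equality $\|A\|^2-2\ip{A}{g}=\|e\|^2-\|g\|^2$:
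\begin{align*}
2\ip{\xi}{v}&\le\frac sc\|u\|^2+\frac{\lambda s}{2a}\|w\|^2
+\frac{\lambda c+2a}{\lambda s}\|\xi\|^2,\\
2\ip{A}{\nu sw-g}&\le\nu^2s^2\|w\|^2+\|e\|^2-\|g\|^2,\\
2\ip{A}{\nu su}&\le2\nu^2s^2\|u\|^2+\frac12\|g\|^2-2\lambda\nu\eps\ip{e}{x-z}.
\end{align*}
After substitution in \eqref{identity}, the coefficients of $s\|u\|^2$ and
$s\|w\|^2$ are respectively
\[
\nu-\kappa+\frac1c+2\beta\nu^2s-\frac{2\lambda-\nu-\kappa}{\lambda^2}
\qquad\text{and}\qquad
\kappa-\nu+\frac\lambda{2a}+\beta\nu^2s .
\]
The first is nonpositive by \eqref{K3}. The second is nonpositive by \eqref{K1},
because $\beta\nu^2s\le\nu/2$ by \eqref{K2}. What remains is \eqref{key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
a) Take $e=q\eps x$, so that $E=E_p$ and $\xi=-\lambda s\dot z$. By
Lemma~\ref{lem:z}, $\|\xi\|\le\lambda|\dot\eps|\,\|x^*\|/s$. Since
$0\le q\le\lambda\nu$,
\[
\ip{e}{e-2\lambda\nu\eps(x-z)}
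\le q\lambda\nu\eps^2\big(\|x\|^2-2\ip{x}{x-z}\big)
=q\lambda\nu\eps^2\big(\|z\|^2-\|x-z\|^2\big)
\le q\lambda\nu\eps^2\|x^*\|^2 .
\]
Thus \eqref{key} yields
\begin{equation}\label{diff}
\dot E_p+\mu E_p+\frac\beta4\|g\|^2\le\frac{\|x^*\|^2}2\,G .
\end{equation}
Multiplying by $\gamma$ and integrating gives \eqref{main1}. Integrating
\eqref{diff} itself, and using $E_p\ge0$ and $\mu\ge0$, gives
\[
\int_{t_1}^t\|g\|^2\,d\tau
\le\frac4\beta E_p(t_1)+\frac{2\|x^*\|^2}\beta\int_{t_1}^tG\,d\tau .
\]
This implies \eqref{main2}, because \eqref{K1} gives $\nu\le\lambda$, that is,
$\delta/\nu\ge2$.

b) It remains to check that the hypotheses of \cite{ABCR} imply ours. By
\eqref{Ha}, $\lambda$ lies between the roots of $X^2-\delta X+q$. By \eqref{Hb},
either $2X^2-2(\delta+\frac1c)X+1$ is nonnegative on $\R$, or $\lambda$ exceeds
its larger root. Therefore
\begin{equation}\label{Hc}
q<\lambda\nu,\qquad 2\lambda\Big(\nu+\frac1c\Big)\le1 .
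\end{equation}
Now \eqref{K1} is part of $(\cH_p)$, and \eqref{K2} follows from $2\nu<\delta$
and $\beta\delta s\le1$. Finally, \eqref{K2}, \eqref{Hc} and \eqref{K1} give in
turn
\[
\lambda^2\Big(\nu+\frac1c+2\beta\nu^2s\Big)
\le\lambda^2\Big(2\nu+\frac1c\Big)\le\lambda\le2\lambda-\nu-\kappa,
\]
which is \eqref{K3}.
\end{proof}

\begin{remark}\label{rem:empty}
The inequalities \eqref{Hc} force $1-p<\lambda\nu<\frac12$. So $(\cH_p)$, as
stated in \cite{ABCR}, cannot hold when $p\le\frac12$. In particular, it cannot
hold for (TRISH).
\end{remark}

\begin{remark}\label{rem:K}
Theorem~\ref{thm:main} does apply to every $p\in[0,1]$. Suppose that
$\kappa\to0$, and take $\lambda\in\,]\frac\delta2,\delta[$ with
$\lambda\nu\le1$. Choose $a>\lambda/\nu$ and $c>\lambda^2/(\lambda-\nu)$. Then
\eqref{K1}--\eqref{K3} hold strictly at $\kappa=s=0$, so $(\cK)$ holds for $t_1$
large. As $\lambda$ runs over $]\frac\delta2,\delta[$, the product $\lambda\nu$
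runs over $]0,\delta^2/4[$. Hence such a $\lambda$ exists for every $\delta>0$,
and we can also arrange $1-p\le\lambda\nu$ whenever $\delta>2\sqrt{1-p}$.
\end{remark}

\section{Particular cases: (TRISH) and (TRISHE) with a power law}
\label{sec:power}

We now take $\eps(t)=t^{-r}$ with $0<r<2$, and treat all $p\in[0,1]$ together.
When $p<1$ and $r<1$, the term in $\eps^2$ dominates $G$ and is too large for the
rates we want. It disappears if we apply Proposition~\ref{prop} with
$e=q\eps(x-z)$.

\begin{proof}[Proof of Theorem~\ref{thm:model}]
Since $\kappa=\frac r2t^{\frac r2-1}\to0$, Remark~\ref{rem:K} provides parameters
for which $(\cK)$ holds. Take $e=q\eps(x-z)$. Then
$\xi=\beta q(\dot\eps z+\eps\dot z)-\lambda s\dot z$, and Lemma~\ref{lem:z} gives
\[
\frac{\|\xi\|^2}{s}\le(2\beta s+\lambda)^2\|x^*\|^2\frac{\dot\eps^2}{s^3}
=2\kappa(2\beta s+\lambda)^2\|x^*\|^2|\dot\eps|=\cO(t^{-r-1}).
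\]
By \eqref{sc}, the last term of \eqref{key} is at most
$\beta\eps^2\|x-z\|^2\le2\beta\eps E$. Hence there is $C>0$ such that, for
$t\ge t_1$,
\[
\dot E+(\mu-\beta\eps)E+\frac\beta4\|g\|^2\le Ct^{-r-1}.
\]
Fix $k\in\R$. As $\mu\ge\nu t^{-r/2}$ and $0<r<2$, we have
$\mu-\beta\eps-k/t\ge\frac\nu2t^{-r/2}$ for $t$ large. For such $t$,
\begin{equation}\label{weighted}
\frac{d}{dt}\big(t^kE\big)+\frac\nu2\,t^{k-\frac r2}E+\frac\beta4\,t^k\|g\|^2
\le Ct^{k-r-1}.
\end{equation}

a) \emph{Pointwise estimates.} Take $k=1+\frac r2$. The function $Y=t^kE$
satisfies $\dot Y\le t^{-r/2}(C-\frac\nu2Y)$. It decreases whenever it exceeds
$2C/\nu$, so it is bounded, and $E=\cO(t^{-1-\frac r2})$. From \eqref{sc} and
$\varphi_t(z)\le\varphi_t(x^*)$, we deduce
\[
\|x-z\|^2\le\frac{2E}\eps=\cO\big(t^{\frac r2-1}\big),\qquad
f(x)-\min_{\cH}f\le\Phi+\frac\eps2\|x^*\|^2=\cO(t^{-r}).
\]
By Lemma~\ref{lem:z}, $x$ converges strongly to $x^*$; in particular, it is
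bounded. Next, $\|v\|^2\le2E$, $\|u\|^2\le2\lambda^2E$ and $\|e\|^2\le2\eps E$.
Consequently,
\begin{equation}\label{mom}
\|\dot x+\beta g\|^2=\|v-u+\beta e\|^2=\cO\big(t^{-1-\frac r2}\big).
\end{equation}
Since $\|g-\nabla f(x)\|=\eps\|x\|=\cO(t^{-r})$, the third pointwise estimate
follows.

b) \emph{Integral estimates.} For $k<r$, the right-hand side of \eqref{weighted}
is integrable at infinity, and so $\int_{t_0}^{+\infty}t^k\|g\|^2dt<+\infty$.
Both $k=\frac{3r-2}2$ and $k=r-1$ are allowed. The two integral estimates now
follow from
\[
t^{\frac{3r-2}2}\|\nabla f(x)\|^2
\le2t^{\frac{3r-2}2}\|g\|^2+\cO\big(t^{-1-\frac r2}\big),\qquad
t^{r-1}\|\dot x\|^2\le2\beta^2t^{r-1}\|g\|^2+\cO\big(t^{\frac r2-2}\big),
\]
where the second inequality uses \eqref{mom}.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

The main theorem of \cite{ABCR} and the rates for power laws both follow from the
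identity \eqref{identity}, with the choices $e=q\eps x$ and $e=q\eps(x-z)$. The
proof of Theorem~\ref{thm:model} needs $r<2$, so it does not address strong
convergence in the critical case $r=2$. For $\beta=0$ and $\delta>3$, that case
is settled in \cite{LHX}. It would be useful to know whether the splitting into
position and momentum also shortens the analysis of the nonsmooth dynamic of
\cite{Kar} and of time discretizations of \eqref{dyn}.

\begin{thebibliography}{99}

\bibitem{AABR} \textsc{F. Alvarez, H. Attouch, J. Bolte, P. Redont},
A second-order gradient-like dissipative dynamical system with Hessian-driven
damping. Application to optimization and mechanics,
J. Math. Pures Appl. 81 (2002), 747--779.

\bibitem{Att} \textsc{H. Attouch},
Viscosity solutions of minimization problems,
SIAM J. Optim. 6 (1996), 769--806.

\bibitem{ABCR0} \textsc{H. Attouch, A. Balhag, Z. Chbani, H. Riahi},
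Damped inertial dynamics with vanishing Tikhonov regularization: strong
asymptotic convergence towards the minimum norm solution,
J. Differential Equations 311 (2022), 29--58.

\bibitem{ABCR} \textsc{H. Attouch, A. Balhag, Z. Chbani, H. Riahi},
Accelerated gradient methods combining Tikhonov regularization with geometric
damping driven by the Hessian, arXiv:2203.05457 (March 2022).

\bibitem{ACR} \textsc{H. Attouch, Z. Chbani, H. Riahi},
Accelerated gradient methods with strong convergence to the minimum norm
minimizer: a dynamic approach combining time scaling, averaging, and Tikhonov
regularization, arXiv:2211.10140 (2022).

\bibitem{AC} \textsc{H. Attouch, R. Cominetti},
A dynamical approach to convex minimization coupling approximation with the
steepest descent method, J. Differential Equations 128 (1996), 519--540.

\bibitem{ACz} \textsc{H. Attouch, M.-O. Czarnecki},
Asymptotic control and stabilization of nonlinear oscillators with non-isolated
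equilibria, J. Differential Equations 179 (2002), 278--310.

\bibitem{AL} \textsc{H. Attouch, S. C. L\'aszl\'o},
Convex optimization via inertial algorithms with vanishing Tikhonov
regularization: fast convergence to the minimum norm solution,
arXiv:2104.11987 (2021).

\bibitem{APR} \textsc{H. Attouch, J. Peypouquet, P. Redont},
Fast convex optimization via inertial dynamics with Hessian driven damping,
J. Differential Equations 261 (2016), 5734--5783.

\bibitem{BCL} \textsc{R. I. Bo\c t, E. R. Csetnek, S. C. L\'aszl\'o},
Tikhonov regularization of a second order dynamical system with Hessian driven
damping, Math. Program. 189 (2021), 151--186.

\bibitem{Kar} \textsc{M. A. Karapetyants},
A fast continuous time approach for non-smooth convex optimization using Tikhonov
regularization technique, arXiv:2303.09980 (March 2023).

\bibitem{Las} \textsc{S. C. L\'aszl\'o},
On the strong convergence of the trajectories of a Tikhonov regularized second
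order dynamical system with asymptotically vanishing damping,
arXiv:2202.08980 (2022).

\bibitem{LHX} \textsc{H.-L. Li, X. He, Y.-B. Xiao},
Strong convergence without an eventual ball condition: inertial Tikhonov dynamics
and a proximal-gradient algorithm, arXiv:2612.10930 (2026).

\bibitem{Pol} \textsc{B. T. Polyak},
Some methods of speeding up the convergence of iteration methods,
USSR Comput. Math. Math. Phys. 4 (1964), 1--17.

\end{thebibliography}
\end{document}
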